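\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\rw}{\leadsto}
\newcommand{\Neu}{\mathsf{Neu}}
\newcommand{\Ris}{\mathsf{Ris}}
\newcommand{\Bx}{\mathsf{Box}}

\begin{document}

\title{Synthesizing Definite Programs from WS1S by Unfolding and Single-Clause Folding:\\ A Non-Elementary Lower Bound for All Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the size of the definite logic programs derivable from WS1S formulas by the typed Lloyd-Topor transformation followed by the unfold/fold rules of Fioravanti, Pettorossi, and Proietti, in which folding acts on one clause at a time. We exhibit formulas of length $O(n)$ from which every correct definite program so derived, under any strategy, has size at least a tower of $n$ exponentials. The bound still holds if clauses and literals may be deleted and goals may be replaced by equivalent deterministic automata. The strategy of those authors meets it up to an additive constant in the height of the tower. The bound does not follow from the size of automata: from another specification of the same relations, the same rules, together with simple deletions, derive terminating programs of size $O(n)$.
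\end{abstract}

\section{Introduction}

Formulas of the Weak Monadic Second Order theory of one successor (WS1S) can be translated into finite automata~\cite{Buc60}. In the worst case these automata have non-elementary size~\cite{Mey75,Sto74}.

Fioravanti, Pettorossi, and Proietti~\cite{FPP03} showed that a similar translation can be carried out by program transformation. Their method turns a formula into a stratified logic program. It then applies unfold/fold rules, under a fixed strategy, until it reaches a terminating definite program. The resulting programs are automata in clausal form, so they too can be non-elementarily large.

This leaves open whether the cost is due to the strategy or to the rules. The rules can derive programs with conjunctions, existential variables, and nested terms, to which lower bounds for automata do not apply. Nor can a large bound follow from the meaning of the formula alone, since a definite program can store the formula and run a decision procedure on it. Thus a better strategy might conceivably keep its output small. Indeed, \cite{FPP03} suggests three refinements: subsumption, removal of type atoms, and determinization.

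We show that no such strategy exists. Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Our contributions are as follows.

(1) Let $\theta(M)$ be any WS1S formula whose least solution is $T\geq 1$. We prove that every correct definite program derived from $\forall M(M\leq K\rightarrow\neg\theta(M))$ has a size $m$ satisfying $T\leq\exp_2(2m^2)$ (Theorem~\ref{thm:main}). The derivation may use the rules of~\cite{FPP03}, delete clauses and literals, and replace goals by equivalent deterministic automata of any size. It may not fold several clauses at once or replace goals by arbitrary equivalent goals. We assume nothing about the length of the derivation, or about the form or termination of the definite program.

(2) We determine the worst case for these rules up to a bounded number of exponentials (Theorem~\ref{thm:tight}). The strategy of~\cite{FPP03} returns a program of size at most $\exp_{k+O(1)}(n)$ on formulas of length $n$ with $k$ nested negations. For $k\geq3$ and $\ell\geq7$, there are formulas of length $O(k+\ell)$ with $k+O(1)$ nested negations on which every strategy needs size $\exp_{k-3}(\ell)$.

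(3) We show that on particular inputs the rules can do far better than automata (Theorem~\ref{thm:small}). The relations used in (2) have another specification, which is a legal input of the strategy of~\cite{FPP03}. On it that strategy returns at least $\exp_k(\ell)$ clauses, while the same rules, with simple deletions, derive a terminating program of size $O(k+\ell)$.

\section{WS1S Formulas, Libraries, and Definitions}\label{sec:prelim}

WS1S formulas are built from atoms $n_1\leq n_2$ and $n\in S$ by $\neg$, $\wedge$, and $\exists$. Here $n,n_1,n_2$ are terms made of $0$, $s$, and variables ranging over natural numbers, and $S$ ranges over finite sets of natural numbers. Other connectives are shorthands. The \emph{negation depth} of a formula is the largest number of nested negations in it.

Programs use the function symbols $0$, $s$, $[\,]$, $[\cdot|\cdot]$, $\tt y$, and $\tt n$. We identify a number $j$ with the \emph{numeral} $s^j(0)$. A set is represented by a list of $\tt y$'s and $\tt n$'s which marks its members by $\tt y$. The program $\id{NatSet}$ of~\cite{FPP03} is:
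\[
\begin{array}{l@{\qquad}l}
\id{nat}(0)\leftarrow & 0\leq N\leftarrow\\
\id{nat}(s(N))\leftarrow\id{nat}(N) & s(N_1)\leq s(N_2)\leftarrow N_1\leq N_2\\
\id{set}([\,])\leftarrow & 0\in[{\tt y}|S]\leftarrow\\
\id{set}([{\tt y}|S])\leftarrow\id{set}(S) & s(N)\in[B|S]\leftarrow N\in S\\
\id{set}([{\tt n}|S])\leftarrow\id{set}(S)
\end{array}
\]
Atoms with predicate $\id{nat}$ or $\id{set}$ are \emph{type atoms}. We write $M(P)$ for the perfect model of a stratified program $P$.

The \emph{size} of a program, and the \emph{length} of a formula, is its number of symbol occurrences. The \emph{depth} of an occurrence in a term is the number of function symbols above it, and the \emph{height} $\id{ht}(t)$ is the largest depth in $t$. A term or atom is \emph{linear} if no variable occurs in it twice. A variable of a clause is \emph{existential} if it occurs only in the body. A program \emph{terminates} for a query if all SLD-derivations are finite, whatever the computation rule.

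\begin{definition}
A \emph{library} is a finite definite program $\id{Lib}$ which contains $\id{NatSet}$, has no other clauses for the predicates of $\id{NatSet}$, and satisfies two conditions:
(i) the heads are linear, and no two of them unify after renaming apart;
(ii) each body is either empty or one atom whose arguments are distinct variables of the head.
\end{definition}

By (i), for every non-unit clause $H\leftarrow A$ of a library, $H\leftrightarrow A$ holds in $M(\id{Lib})$.

The strategy of~\cite{FPP03} outputs \emph{regular natset-typed programs}. Their bodies satisfy (ii), and their heads are linear atoms whose arguments are \emph{head terms}: $0$, $s(N)$, $[\,]$, $[{\tt y}|S]$, or $[{\tt n}|S]$.

Automata give examples of libraries. Let $r$ be a relation on numerals and lists, and let $\bar h$ be a linear tuple of head terms. The \emph{residual} of $r$ by $\bar h$ is the relation on the variables $\bar X$ of $\bar h$ which holds iff $r(\bar h)$ does. Suppose that $r$ has finitely many iterated residuals, as every WS1S-definable relation has~\cite{Buc60}. The \emph{minimal automaton} of $r$ has a predicate for each non-empty iterated residual. It has the clause $p(\bar h)\leftarrow p'(\bar X)$ whenever $p'$ is the residual of $p$ by $\bar h$, with the body omitted if $\bar h$ is ground. Any such program can be part of a library.

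A \emph{definition} is a clause $p(X_1,\ldots,X_r)\leftarrow G$, where $p$ is a new predicate, $G$ is a conjunction of literals over library predicates and previously defined ones, and $X_1,\ldots,X_r$ are distinct variables of $G$.

The \emph{typed Lloyd-Topor transformation}~\cite{FPP03,Llo87} turns a WS1S formula $\varphi$ into a sequence of definitions. The last one defines a predicate $f$ equivalent to $\varphi$. The transformation names each negated conjunction and each negated existential formula by a new predicate, drops the existential quantifiers, and adds a type atom for every variable of every clause.

\begin{example}\label{ex:bounded}
Let $\theta$ have $M$ as its only free variable. From $\neg\exists M(M\leq K\wedge\theta)$ we get some definitions for subformulas of $\theta$, followed by
\begin{equation}\label{eq:spec}
g(K)\leftarrow\id{nat}(K)\wedge M\leq K\wedge G
\qquad\qquad
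f(K)\leftarrow\id{nat}(K)\wedge\neg g(K)
\end{equation}
where $K$ does not occur in $G$. If $T$ is the least solution of $\theta$, then $f$ holds exactly for the numerals less than $T$.
\end{example}

\section{The Transformation Rules}\label{sec:rules}

A \emph{transformation sequence} starts from a library $\id{Lib}$ and proceeds by the rules below. Let $\id{Defs}$ be the set of all definitions it introduces. The words \emph{true} and \emph{equivalent} always refer to the intended model $I=M(\id{Lib}\cup\id{Defs})$. Variables may be renamed, literals reordered, and repeated literals merged at any time.

\medskip\noindent\textbf{Rule R1. Definition.} Add a definition to the program.

\medskip\noindent\textbf{Rule R2. Unfolding.} Let $C$ be $H\leftarrow G_1\wedge L\wedge G_2$, where $L$ is an atom $A$ or its negation. Let $H_j\leftarrow B_j$, for $j=1,\ldots,r$, be the renamed apart clauses of the current program whose heads unify with $A$, with most general unifiers $\vartheta_j$.

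\noindent\emph{Case} 1: $L$ is $A$. Replace $C$ by the clauses $(H\leftarrow G_1\wedge B_j\wedge G_2)\vartheta_j$.

\noindent\emph{Case} 2: $L$ is $\neg A$. We require that $A=H_j\vartheta_j$ and that $H_j\leftarrow B_j$ has no existential variables, for all $j$. Replace $C$ by all clauses $H\leftarrow G_1\wedge\overline{L_1}\wedge\ldots\wedge\overline{L_r}\wedge G_2$, where $\overline{L_j}$ is the complement of a literal $L_j$ of $B_j\vartheta_j$.

\medskip\noindent\textbf{Rule R3. Folding.} Given a previously introduced definition $A\leftarrow B$, replace $H\leftarrow G_1\wedge B\vartheta\wedge G_2$ by $H\leftarrow G_1\wedge A\vartheta\wedge G_2$. We require that $\vartheta$ maps the existential variables of the definition to distinct variables which do not occur in $H$, $G_1$, $G_2$, or $A\vartheta$.

\medskip\noindent\textbf{Rule R4. Propositional Simplification.} Remove the clauses of a nullary predicate $p$, and possibly add $p\leftarrow$.

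\medskip\noindent\textbf{Rule R5. Deletion.} Delete a clause, or delete a literal from a body.

\medskip\noindent\textbf{Rule R6. Replacement by a Library Atom.} Let $C$ be $H\leftarrow G_1\wedge G\wedge G_2$. Let $A$ be a library atom whose arguments are distinct variables of $G$. Let $\bar Z$ be the variables of $G$ which do not occur in $H$, $G_1$, $G_2$, or $A$. If $\exists\bar Z\,G$ is equivalent to $A$, replace $G$ by $A$ in $C$.

\medskip
Rules R1--R4 are those of~\cite{FPP03}, except that we omit the side conditions of R4. We add R5 and R6 to strengthen the lower bound. Rule R5 covers subsumption, the removal of type atoms and useless clauses, and the simplification of the disjunctive normal form computed by R2. Rule R6 covers the determinization and minimization of regular natset-typed programs. It also allows a goal to be handed to a tool such as MONA~\cite{MONA} and replaced by the resulting automaton.

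We do not ask individual steps to be correct. We constrain only the result.

\begin{definition}\label{def:correct}
The \emph{output} of a transformation sequence is the set $Q$ of the clauses of its last program for $f$ and for the predicates on which $f$ depends. It is a \emph{correct definite output} if $Q$ is definite, every clause of $Q$ is true, and every true ground atom with predicate $f$ belongs to $M(Q)$.
\end{definition}

In particular, a definite output is correct whenever the perfect model of the last program is $I$, which is the notion of correctness in~\cite[Theorem~3]{FPP03}. An output \emph{for a formula} $\varphi$ is the output of a sequence which introduces, by R1, the typed Lloyd-Topor definitions of $\varphi$.

\section{Tracing Derived Clauses Back to Definitions}\label{sec:trace}

In this section we express the effect of all six rules by four rewriting steps on formulas. Since folding disappears in this description, it does not matter which definitions a strategy invents.

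From now on in this section and the next, formulas are built from $\id{true}$ and library atoms by $\wedge$, $\neg$, and $\exists$. We identify formulas which differ by renaming of bound variables, by the associative, commutative, and unit laws of $\wedge$, by the order of adjacent quantifiers, by vacuous quantifiers, or by moving $\exists Y$ across a conjunct in which $Y$ is not free. So every formula has the form $\exists\bar Y(\gamma_1\wedge\ldots\wedge\gamma_r)$, where each $\gamma_i$ is an atom or a negation. We call $\gamma_1,\ldots,\gamma_r$ its \emph{components}.

The \emph{expansion} $G^*$ of a goal $G$ is obtained by repeatedly replacing each defined atom by the corresponding instance of the body of its definition, with the existential variables of the definition quantified. Then $G^*$ is equivalent to $G$. Every argument of an atom of $G$ occurs within some argument in $G^*$, because the head variables of a definition occur in its body. For a clause $C$ with body $G$ and existential variables $\bar Y$, we write $\id{bd}^*(C)$ for $\exists\bar Y\,G^*$.

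Let $\rw$ be the reflexive and transitive closure of the following steps, applied to arbitrary subformulas:

\smallskip
\noindent(a) $\psi$ is rewritten to $\id{true}$;

\noindent(b) $\neg\psi$ is rewritten to $\neg\psi\wedge\neg\psi$, and $\neg\neg\psi$ to $\psi$;

\noindent(c) $\exists Y\psi$ is rewritten to $\exists\bar Z\,\psi\{Y/t\}$, where the variables $\bar Z$ of $t$ are new;

\noindent(d) $\psi\vartheta$ is rewritten to $A\vartheta$, where $A$ is a library atom equivalent to $\psi$ whose arguments are distinct free variables of $\psi$.

\smallskip\noindent
These steps need not preserve equivalence. They are closed under substitution for free variables.

\begin{lemma}\label{lem:trace}
Let $C$ be a clause of any program of a transformation sequence, and let $H$ be its head. Then $H$ is linear and $H^*\rw\id{bd}^*(C)$.
\end{lemma}

\begin{proof}
We use induction along the sequence. For a library clause the claim follows by (a) or (d). For a definition the two formulas are equal. Folding leaves both $H$ and $\id{bd}^*(C)$ unchanged. Rules R4 and R5 and the merging of literals are handled by (a), and R6 by (d). It remains to consider unfolding.

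\emph{Case} 1. Let $C$ be $H\leftarrow G_1\wedge A\wedge G_2$, and let $\vartheta$ be a most general unifier of $A$ and the head $H'$ of a renamed apart clause $C'$. Since $H'$ is linear, an atom is an instance of $H'$ iff it has certain function symbols at certain positions. For each variable $X$ of $A$, this prescribes some symbols of $X\vartheta$, and it imposes no equality between subterms. Hence the terms $X\vartheta$, for $X$ in $C$, are linear and have pairwise disjoint variables. In particular $H\vartheta$ is linear.

Now apply $\vartheta$ to the free variables in $H^*\rw\id{bd}^*(C)$. Then apply (c) to each existential variable $Y$ of $C$, with $t=Y\vartheta$. This is allowed by the disjointness just shown, and it gives
\[
(H\vartheta)^*\rw\exists\bar Z\,((G_1\wedge A\wedge G_2)\vartheta)^*.
\]
By the induction hypothesis for $C'$, we have $(A\vartheta)^*=(H'\vartheta)^*\rw\id{bd}^*(C')\vartheta$. Performing this rewriting in place yields $\id{bd}^*$ of the derived clause.

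\emph{Case} 2. The head does not change. Make $r$ copies of $\neg A^*$ by (b), or erase it by (a) if $r=0$. By the induction hypothesis, the $j$-th copy rewrites to $\neg(B_j\vartheta_j)^*$. Erase all literals of $B_j\vartheta_j$ except $L_j$ by (a), and remove a double negation by (b) if one arises. \qed
\end{proof}

A first consequence is that a variable cannot become more deeply nested, once the nesting hidden in definitions is counted. For a free variable $V$ of $\psi$, let $\id{dep}(V,\psi)$ be the largest depth at which $V$ occurs in an argument of an atom of $\psi$. The \emph{weight} of the $i$-th position of a predicate $p$ is
\[
w(p,i)=\id{dep}(X_i,\,p(X_1,\ldots,X_r)^*).
\]

\begin{lemma}\label{lem:weight}
Let $C$ be a clause of any program of a transformation sequence. Suppose that $V$ occurs at depth $a$ in the $i$-th argument of its head $p(\ldots)$, and at depth $b$ in the $j$-th argument of a body atom $q(\ldots)$. Then $b+w(q,j)\leq a+w(p,i)$.
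\end{lemma}

\begin{proof}
No step increases $\id{dep}(V,\cdot)$. This is clear for (a), (b), and (c). For (d), every argument of $A\vartheta$ occurs within an argument in $\psi\vartheta$. The head $H$ is linear, so $\id{dep}(V,H^*)=a+w(p,i)$. Also $\id{dep}(V,\id{bd}^*(C))\geq b+w(q,j)$. Now apply Lemma~\ref{lem:trace}. \qed
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We now consider the definitions~(\ref{eq:spec}). A derived program may copy the input $K$, consume the copies at different speeds, and guess auxiliary terms. We show that each copy is nevertheless only compared with a threshold, and that this threshold depends neither on the other copies nor on the guessed terms.

We designate some variables as \emph{clocks}. Clocks are never quantified and range over numerals. The other variables range over all ground terms. A \emph{clock term} has the form $s^a(K)$, where $a\geq0$ and $K$ is a clock. A formula is \emph{clean} if every argument of every atom is a clock term or contains no clock. A substitution is \emph{proper} if it maps clocks to clock terms or numerals, and the other variables to terms without clocks. We say that a formula is:
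\begin{itemize}
\item \emph{neutral}, if its truth does not depend on the values of the clocks;
\item \emph{rising}, if its truth depends on at most one clock, and it stays true when that clock is increased;
\item a \emph{box}, if it is equivalent to $\gamma\wedge K_1<c_1\wedge\ldots\wedge K_r<c_r$, where $\gamma$ is neutral, $K_1,\ldots,K_r$ are its clocks, and $c_1,\ldots,c_r\in\mathbb N\cup\{\infty\}$.
\end{itemize}
Each of these properties is preserved by proper substitutions and by existential quantification of a variable which is not a clock. A neutral formula is both rising and a box. A conjunction of boxes is a box, and the conjunction of a rising formula and a neutral one is rising. Finally, if a rising formula has only clocks as free variables, then its negation is a box.

The \emph{outline} of a clean atom is obtained by replacing each clock term argument by a new clock, and each other non-ground argument by a new variable which is not a clock. Ground arguments are kept. We define three classes of clean formulas:
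\begin{itemize}
\item $\psi\in\Neu$ iff every atom occurring in $\psi$ has a neutral outline;
\item $\psi\in\Ris$ iff all components of $\psi$ are in $\Neu$, except possibly for one atom with a rising outline;
\item $\psi\in\Bx$ iff each component of $\psi$ is in $\Neu$, or is an atom whose outline is a box, or is $\neg\chi$, where $\chi\in\Ris$ has only clocks as free variables.
\end{itemize}
Clearly $\Neu\subseteq\Ris\cap\Bx$. An atom is a proper instance of its outline. Hence the members of the three classes are neutral, rising, and boxes, respectively.

\begin{example}\label{ex:box}
Consider~(\ref{eq:spec}), with $K$ as a clock. The atom $\id{nat}(K)$ is neutral, $M\leq K$ is rising, and $G^*$ contains no clock. Thus $g(K)^*\in\Ris$ and $f(K)^*\in\Bx$. In contrast, $s(K)\leq M$ is not a box, because its threshold depends on $M$.
\end{example}

\begin{lemma}\label{lem:classes}
Let $\mathcal C$ be any of the classes $\Neu$, $\Ris$, $\Bx$.

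\noindent(i) $\mathcal C$ is closed under proper substitutions.

\noindent(ii) Suppose that $\psi\vartheta\in\mathcal C$. Obtain $\vartheta^\circ$ from $\vartheta$ by replacing each non-ground term $X\vartheta$, for $X$ free in $\psi$, by its own new variable, which is a clock iff $X\vartheta$ is a clock term. Then $\psi\vartheta^\circ\in\mathcal C$.

\noindent(iii) If $\psi\in\mathcal C$ and $\psi\rw\psi'$, then $\psi'\in\mathcal C$.
\end{lemma}

\begin{proof}
(i) Under a proper substitution, an argument either keeps its kind or becomes ground. So the new outline of an atom is a proper instance of the old one. Moreover, a formula with only clocks as free variables keeps this property.

(ii) Each $X\vartheta$ is a subterm of an argument of a clean formula, so it is a clock term or contains no clock. Therefore corresponding arguments in $\psi\vartheta$ and $\psi\vartheta^\circ$ are both clock terms, or both non-ground terms without clocks, or the same ground term. Thus corresponding atoms have the same outline. Also, a subformula has only clocks as free variables in one formula iff it does in the other.

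(iii) First suppose that a step is applied to the whole formula. Step (a) is trivial. For (b), observe that a negation which belongs to $\Ris$ belongs to $\Neu$. So copying a negation is harmless in each class, and if $\neg\neg\psi$ is in one of the classes then $\psi\in\Neu$. Step (c) is covered by (i).

For (d), let $\psi\vartheta\in\mathcal C$. By (ii), $\psi\vartheta^\circ$ is neutral, rising, or a box, according to $\mathcal C$. So is the equivalent atom $A\vartheta^\circ$. The arguments of $A$ are distinct variables, so $A\vartheta^\circ$ is the outline of the clean atom $A\vartheta$. Hence $A\vartheta\in\mathcal C$.

Now suppose that the step is applied to a subformula. No step creates free variables. If the subformula lies under no negation, it consists of some of the components and so belongs to $\mathcal C$. When $\mathcal C=\Ris$, it even belongs to $\Neu$ unless it contains the exceptional atom. In either case the claim follows from what we have just proved. Otherwise the subformula lies in a component $\neg\chi$ with $\chi\in\Neu$ or $\chi\in\Ris$, and we apply induction to $\chi$. \qed
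\end{proof}

\begin{theorem}\label{thm:main}
Consider a transformation sequence which uses Rules R1--R6 over any library and introduces the definitions~(\ref{eq:spec}), where $K$ does not occur in $G$. Suppose that $f$ is true exactly for the numerals less than $T$, where $1\leq T<\infty$. If the sequence has a correct definite output of size $m$, then
\[
T\leq 2^{2^{2m^2}}.
\]
\end{theorem}

\begin{proof}
Let $Q$ be the output. It has a clause for $f$, so $m\geq2$. The terms of $Q$ have height at most $m$, and $Q$ has at most $m$ pairs consisting of a predicate and one of its argument positions.

Fix a finite ground proof tree for $f(T-1)$ in $Q$. Each node is $H\sigma$, for a clause $H\leftarrow B$ of $Q$ and a ground substitution $\sigma$, and its children are the atoms of $B\sigma$. All nodes are true, because all clauses of $Q$ are true.

\smallskip\noindent\emph{Step} 1: \emph{labelling the tree.} We give each node a \emph{label} $\pi$, which is an atom whose arguments are ground terms or distinct variables. The node will be a proper instance of $\pi$, and we will have $\pi^*\in\Bx$. The root has label $f(K)$, with $K$ a clock, as justified by Example~\ref{ex:box}.

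Suppose that a node $H\sigma$ has label $\pi$ and is derived by the clause $C$. Each variable of $H$ lies in exactly one argument, since $H$ is linear. Let $\rho$ be the restriction of $\sigma$ to the variables lying in positions where $\pi$ is ground. Regard as clocks the variables lying in positions where $\pi$ has a clock, and no other variables of $C$. In those positions $H\sigma$ has numerals, so $H$ has numerals or clock terms. Thus $H\rho$ is a proper instance of $\pi$.

By Lemmas~\ref{lem:trace} and~\ref{lem:classes}(i),(iii), we get $\id{bd}^*(C)\rho\in\Bx$. For each body atom $A$, the formula $(A\rho)^*$ consists of some components of $\id{bd}^*(C)\rho$. So $(A\rho)^*\in\Bx$, and $A\rho$ is clean. We label the child $A\sigma$ by the outline of $A\rho$. Its expansion is in $\Bx$ by Lemma~\ref{lem:classes}(ii).

\smallskip\noindent\emph{Step} 2: \emph{there are few labels.} We claim that the ground arguments of labels have height at most $m^2$.

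Consider such an argument, in position $j$ of a predicate $q$, with height $h>m$. It does not belong to the root, so it is $u\rho$ for an argument $u$ of a body atom. Since $h>m$, we have $h=b+\id{ht}(V\sigma)$ for some variable $V$ occurring at depth $b$ in $u$. As $\rho$ binds $V$, this variable occurs in the head, say at depth $a$ in position $i$ of a predicate $p$. In that position the label of the parent has a ground argument of height $h'\geq a+\id{ht}(V\sigma)$. Using Lemma~\ref{lem:weight}, we get
\[
h\leq h'+m\qquad\mbox{and}\qquad h+w(q,j)\leq h'+w(p,i).
\]
Repeat this until an argument of height at most $m$ is reached, and read the resulting chain downwards. Each link adds at most $m$ to the height, and the sum of height and weight never increases. So the height can reach a new maximum only at a pair of predicate and position not met earlier in the chain. There are at most $m$ such pairs, which proves the claim.

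Let $a_h$ be the number of ground terms of height at most $h$. Then $a_0=4$ and $a_{h+1}=4+a_h+a_h^2$, so $a_h+2\leq6^{2^h}$ by induction. Hence, up to renaming, the number of pairs $(\pi,i)$ in which $\pi$ is a label with a clock in position $i$ is at most
\[
N=m\cdot6^{\,m2^{m^2}}.
\]

\smallskip\noindent\emph{Step} 3: \emph{there are many thresholds.} For each label $\pi$, fix a representation of $\pi^*$ as a box, and let $c(\pi,i)$ be the bound on the clock in position $i$. Call an argument of a node \emph{critical} if it is in a clock position $i$ of the label $\pi$ and equals $c(\pi,i)-1$. Critical arguments take at most $N$ distinct values. The argument $T-1$ of the root is critical.

Suppose that a node $H\sigma$ has a critical argument $v>m$. The corresponding argument of $H$ is $s^a(V)$, where $a\leq m$ and $V$ is a clock. Obtain $\sigma'$ from $\sigma$ by increasing the value of $V$ by one. As $H$ is linear, $H\sigma'$ differs from $H\sigma$ only in the critical argument, so $H\sigma'$ is false. The clause is true, so some body atom $A\sigma'$ is false, while $A\sigma$ is true.

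Since $A\rho$ is clean, these two atoms differ only in the clock positions where $V$ occurs, and there they differ by one. The label of $A\sigma$ is equivalent to a box. So one of those arguments of $A\sigma$ is critical, and its value is at least $v-m$.

The tree is finite. We therefore obtain a sequence of critical values which starts at $T-1$, ends at a value at most $m$, and never drops by more than $m$. It reaches a new minimum at most $N-1$ times. Thus $T-1\leq mN$. For $m\geq2$ we conclude that $\log_2T\leq4m2^{m^2}\leq2^{2m^2}$. \qed
\end{proof}

\section{The Worst Case of Unfold/Fold Synthesis}\label{sec:tight}

To apply Theorem~\ref{thm:main} we need short formulas with large least solutions. We use the nested counters of Meyer and Stockmeyer~\cite{Mey75,Sto74}, in a form which will also serve in Section~\ref{sec:small}. Given $\ell\geq1$, let
\[
d_0=\ell,\qquad d_{i+1}=d_i\,2^{d_i}.
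\]
Then $d_k\geq\exp_k(\ell)$.

If $x<z$ and $x\in R$, the set $R$ cuts the interval $[x,z)$ into \emph{blocks}, one starting at each element of $R$ in that interval. The following two relations are expressed by fixed WS1S formulas.

\smallskip\noindent
$\id{frame}(x,y,z,R,B)$ holds iff $x<z$, $x\in R$, the first block is disjoint from $B$, and $y$ is the position just after the first block contained in $B$. If no block is contained in $B$, we require $y=z$.

\smallskip\noindent
$\id{step}(u,v,z,R,B)$ holds iff the following three conditions do:

(S1) $u<v\leq z$;

(S2) if $u\in R$, then $v$ is the least element of $R\cup\{z\}$ greater than $u$;

(S3) if $v<z$, then exactly one of $u,v$ is in $B$ iff $B$ contains every $w$ such that $u<w<z$ and $R\cap(u,w]=\emptyset$.

\begin{lemma}\label{lem:counter}
Let $d\geq1$ and $x<z$. We have $y=\min(x+d\,2^d,z)$ iff there exist $R$ and $B$ such that $\id{frame}(x,y,z,R,B)$ holds and $\id{step}(u,\min(u+d,z),z,R,B)$ holds for all $u\in[x,z)$. The sets $R$ and $B$ may be chosen within $[0,z)$.
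\end{lemma}

\begin{proof}
Suppose that $R$ and $B$ exist. By (S2), all blocks have length $d$, except that the last one may be shorter. Read membership in $B$ as a binary number in each block, with the most significant bit first. The first block holds $0$. By (S3), each further block holds the previous number plus one modulo $2^d$, or the leading bits of that number if the block is short.

If $z\geq x+d\,2^d$, the first block contained in $B$ is the $2^d$-th one, and $y=x+d\,2^d$. Otherwise only the last block can be contained in $B$, and $y=z$. Conversely, the sets just described satisfy all the conditions. \qed
\end{proof}

Let $D_0(x,y,z)$ be a formula of length $O(\ell)$ which says that $x<z$ and $y=\min(x+\ell,z)$. Let $D_{i+1}(x,y,z)$ be
\[
\exists R\,\exists B\,\bigl(\id{frame}(x,y,z,R,B)\wedge
\neg\exists u\,\exists v\,(x\leq u\wedge D_i(u,v,z)\wedge\neg\id{step}(u,v,z,R,B))\bigr).
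\]
By Lemma~\ref{lem:counter} and induction, $D_i(x,y,z)$ holds iff $x<z$ and $y=\min(x+d_i,z)$. So $D_k(0,M,s(M))$ holds iff $M=d_k$, and the formula
\[
\varphi_{k,\ell}:\quad\neg\exists M\,(M\leq K\wedge D_k(0,M,s(M)))
\]
holds iff $K<d_k$.

\begin{theorem}\label{thm:tight}
There is a constant $c$ with the following properties.

\noindent(1) For all $k\geq3$ and $\ell\geq7$, the formula $\varphi_{k,\ell}$ has length at most $c(k+\ell)$ and negation depth at most $k+c$. Every correct definite output for it, obtained by Rules R1--R6 over any library, has size at least $\exp_{k-3}(\ell)$.

\noindent(2) For every WS1S formula of length $n$ and negation depth $k$, the synthesis method of~\cite{FPP03} returns a program of size at most $\exp_{k+c}(n)$.
\end{theorem}

\begin{proof}
(1) The formula $D_i$ occurs once in $D_{i+1}$, under one negation. This gives the bounds on length and negation depth. Let $x=\exp_{k-3}(\ell)\geq7$. By Example~\ref{ex:bounded} and Theorem~\ref{thm:main}, the size $m$ of the output satisfies $2m^2\geq2^x\geq2x^2$. Hence $m\geq x$.

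(2) We use the following facts from~\cite[Lemmas~2 and~3, and the proof of Theorem~5]{FPP03}. The strategy unfolds each definition using the regular natset-typed program built so far, and folds each resulting body to one atom. The arguments in its definitions are set variables or terms $s^j(0)$ and $s^j(N)$. Neither the number of variables nor the height of terms exceeds that in the Lloyd-Topor definitions, so both are at most $n$. No definition is introduced if a variant of it already exists, where order and repetition of literals are ignored.

Fix $n$ variable names of each type. Each predicate then gives rise to at most $\lambda=2(n+2)^{2n}$ literals. Give level $0$ to the four predicates of $\id{NatSet}$. Give a defined predicate the least level exceeding the levels in the body of its definition. The at most $n+1$ Lloyd-Topor predicates have level at most $k+1$.

By induction along the strategy, the body of an output clause never has a higher level than its head. Indeed, unfolding a definition of level $j$ then yields literals of level less than $j$, and these are folded to an atom of level at most $j$. So all predicates have level at most $k+1$.

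Let $N_j$ be the number of predicates of level at most $j$. Counting bodies and heads gives
\[
N_{j+1}\leq4+(n+1)+\lambda\,2^{\lambda N_j}\leq2^{2\lambda N_j}.
\]
Thus $4\lambda N_{j+1}\leq2^{4\lambda N_j}$, and $N_{k+1}\leq\exp_{k+1}(16\lambda)$. An output clause has size $O(n)$ and is determined by at most two predicates and one of $2^{O(n\log n)}$ arrangements of arguments. The bound follows. \qed
\end{proof}

For $3\leq k\leq\ell$ and $\ell\geq7$, the two bounds on $\varphi_{k,\ell}$ differ by a bounded number of exponentials. In particular, for $n\geq7$ the formula $\varphi_{n+3,n}$ has length $O(n)$ and requires size $\exp_n(n)$ under every strategy, while the strategy of~\cite{FPP03} achieves $\exp_{n+O(1)}(n)$.

\section{Deriving Programs Smaller than Automata}\label{sec:small}

One might suspect that Theorem~\ref{thm:main} holds because the rules can only produce automata in disguise. We now show that this is not so. We use the compositional form of the method of~\cite{FPP03}, whose input is a regular natset-typed program together with a sequence of definitions over it.

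\begin{theorem}\label{thm:small}
For all $k,\ell\geq1$, the relation $K<d_k$ is specified by a library and a sequence of definitions, of total size $O(k+\ell)$, which form a legal input of the strategy of~\cite{FPP03} and have the following properties.

\noindent(1) By $O(k)$ applications of R1, R2, R3, and R5 we can derive a correct definite output of size $O(k+\ell)$ which terminates for every ground query $f(t)$. Rule R5 deletes only clauses with complementary literals in the body, and type atoms implied by another atom of the body.

\noindent(2) Every regular natset-typed program for this relation, and hence the output of that strategy, has at least $d_k$ clauses.
\end{theorem}

\begin{proof}
\emph{The library.} Let $\id{fit}(Z,R,B)$ mean that $R$ and $B$ are lists of $\tt y$'s and $\tt n$'s of length exactly $Z$. Strengthen $\id{frame}$ and $\id{step}$ by this condition, and let $e_0$ be the relation $D_0$. The library consists of $\id{NatSet}$ and the minimal automata of $\id{fit}$, $\id{frame}$, $\id{step}$, and $e_0$. The last has size $O(\ell)$ and the others have constant size.

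In these four relations all numbers are at most $Z$ and all lists have length $Z$. So every non-unit clause of their automata removes one $s$ from the argument which descends from $Z$.

Let $\bar t$ stand for any of the four triples $s(Z),[a|R],[b|B]$ with $a,b\in\{{\tt y},{\tt n}\}$. The relations are invariant under shifting. Hence their clauses with a first argument other than $0$ are exactly:
\[
\begin{array}{l}
\id{frame}(s(X),s(Y),\bar t)\leftarrow\id{frame}(X,Y,Z,R,B)\\
\id{step}(s(U),s(V),\bar t)\leftarrow\id{step}(U,V,Z,R,B)\\
e_0(s(X),s(Y),s(Z))\leftarrow e_0(X,Y,Z)\\
\id{fit}(\bar t)\leftarrow\id{fit}(Z,R,B)
\end{array}
\]
The only other clause for $\id{fit}$ is $\id{fit}(0,[\,],[\,])\leftarrow$.

\smallskip\noindent\emph{The specification.} We take definitions 1--3 for $i=0,\ldots,k-1$, followed by definition 4. Each body also contains a type atom for each of its variables, which we do not display.

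\smallskip
1. $\id{ok}_i(U,Z,R,B)\leftarrow\id{step}(U,V,Z,R,B)\wedge e_i(U,V,Z)$

2. $\id{bad}_i(X,Z,R,B)\leftarrow X\leq U\wedge s(U)\leq Z\wedge\neg\id{ok}_i(U,Z,R,B)$

3. $e_{i+1}(X,Y,Z)\leftarrow\id{frame}(X,Y,Z,R,B)\wedge\id{fit}(Z,R,B)\wedge\neg\id{bad}_i(X,Z,R,B)$

4. $f(K)\leftarrow e_k(0,s(K),s(K))$

\smallskip\noindent
By Lemma~\ref{lem:counter} and induction, $e_i$ is the relation $D_i$. So $f(K)$ is true iff $K<d_k$.

\smallskip\noindent\emph{The derivation.} For $i=0,\ldots,k-1$ in turn, we introduce two more definitions, again with their type atoms:

\smallskip
5. $b_i(Z,R,B)\leftarrow s(U)\leq Z\wedge\neg\id{ok}_i(U,Z,R,B)$

6. $\id{all}_i(Z,R,B)\leftarrow\id{fit}(Z,R,B)\wedge\neg b_i(Z,R,B)$

\smallskip\noindent
We then transform clauses 1, 5, 2, 6, and 3, in this order. A type atom is unfolded whenever its argument is not a variable. We assume inductively that the only clause for $e_i$ whose first argument is not $0$ is $e_i(s(X),s(Y),s(Z))\leftarrow e_i(X,Y,Z)$.

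In clause 1 we unfold $\id{nat}(U)$. In the successor case we unfold $\id{step}$ and $e_i$, and fold using clause 1. In the zero case we delete the type atoms, which $\id{step}$ implies. We get:

\smallskip
7. $\id{ok}_i(0,Z,R,B)\leftarrow\id{step}(0,V,Z,R,B)\wedge e_i(0,V,Z)$

8. $\id{ok}_i(s(U),\bar t)\leftarrow\id{ok}_i(U,Z,R,B)$

\smallskip
In clause 5 we unfold the four type atoms and then $\leq$, which eliminates the case $Z=0$. If both lists are non-empty and $U$ is $0$, one more unfolding removes $\leq$. If both are non-empty and $U$ is a successor, we unfold $\neg\id{ok}_i$ by clause 8 and fold using clause 5. We get:

\smallskip
9. $b_i(\bar t)\leftarrow\id{nat}(Z)\wedge\id{set}(R)\wedge\id{set}(B)\wedge\neg\id{ok}_i(0,\bar t)$

10. $b_i(\bar t)\leftarrow b_i(Z,R,B)$

\smallskip\noindent
The heads of the remaining clauses for $b_i$ contain both $s(Z)$ and $[\,]$. They will never unify with an atom we unfold.

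In clause 2 we unfold $\id{nat}(X)$. In the zero case we unfold $0\leq U$ and fold using clause 5. In the successor case we unfold the other type atoms and the two atoms with $\leq$, which forces $U$ and $Z$ to be successors. If both lists are non-empty, we unfold $\neg\id{ok}_i$ by clause 8 and fold using clause 2. We get:

\smallskip
11. $\id{bad}_i(0,Z,R,B)\leftarrow b_i(Z,R,B)$

12. $\id{bad}_i(s(X),\bar t)\leftarrow\id{bad}_i(X,Z,R,B)$

\smallskip\noindent
The heads of the remaining clauses for $\id{bad}_i$ contain both $s(X)$ and $[\,]$, and again they play no role.

In clause 6 we unfold $\id{fit}$ and then $\neg b_i$. In the case $Z=0$, no head of $b_i$ unifies. In the case $\bar t$, clauses 9 and 10 give four clauses. Three of them contain a type atom and its negation, and we delete them. We fold the fourth using clause 6. We get:

\smallskip
13. $\id{all}_i(0,[\,],[\,])\leftarrow$

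14. $\id{all}_i(\bar t)\leftarrow\id{ok}_i(0,\bar t)\wedge\id{all}_i(Z,R,B)$

\smallskip
In clause 3 we unfold $\id{nat}(X)$. In the zero case we unfold $\neg\id{bad}_i$ by clause 11, fold using clause 6, and delete $\id{nat}(Y)$, which $\id{frame}$ implies. In the successor case we unfold $\id{frame}$ and $\id{fit}$, unfold $\neg\id{bad}_i$ by clause 12, and fold using clause 3. We get:

\smallskip
15. $e_{i+1}(0,Y,Z)\leftarrow\id{frame}(0,Y,Z,R,B)\wedge\id{all}_i(Z,R,B)$

16. $e_{i+1}(s(X),s(Y),s(Z))\leftarrow e_{i+1}(X,Y,Z)$

\smallskip\noindent
This restores the inductive assumption. The output $Q$ consists of clause 4, clauses 7, 8, and 13--16 for each $i<k$, and library clauses. It is definite and has size $O(k+\ell)$.

\smallskip\noindent\emph{Termination and correctness.} Rank the predicates of $Q$ by putting the library predicates lowest, followed by $\id{ok}_0,\id{all}_0,e_1,\id{ok}_1,\ldots,e_k$. Each of them has a \emph{$Z$-argument}: the one written with $Z$ above or descending from it, or the only argument in the case of $\id{nat}$.

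In every clause of $Q$ other than clause 4, the $Z$-argument of each body atom is a subterm of that of the head. Moreover, it is a proper subterm or the body atom has lower rank. In an SLD-derivation from a ground query $f(t)$, all $Z$-arguments are therefore ground. Each resolution step after the first replaces an atom by atoms which are smaller in the lexicographic order on height of the $Z$-argument and rank. Hence the derivation is finite.

Each transformation step above preserves the following property: a ground atom is true iff it is the head of a ground clause instance with a true body. By induction on the same lexicographic order, $M(Q)$ agrees with $I$ on the predicates of $Q$. This proves (1).

For (2), consider a proof of $f(d_k-1)$ in a regular natset-typed program for $K<d_k$. Each clause used removes one $s$. None can discard the argument before it reaches $0$, or $f$ would hold for infinitely many numerals. So the proof passes through $d_k$ unary atoms. Their predicates are distinct, since otherwise a part of the proof could be repeated to prove $f$ for larger numerals. \qed
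\end{proof}

This example also shows that the restriction in Rule R6 is essential.

\begin{corollary}\label{cor:lemma}
Suppose that Rule R6 may be applied once with a defined atom in place of a library atom. Then, over the library of Theorem~\ref{thm:small}, the formula $\varphi_{k,\ell}$ has a correct definite output of size $O(k+\ell)$ which terminates for every ground query $f(t)$.
\end{corollary}

\begin{proof}
Perform the derivation above with $f'$ in place of $f$. Then replace the body of the Lloyd-Topor definition of $f$ by the equivalent atom $f'(K)$. \qed
\end{proof}

\section{Related Work and Conclusions}

We have shown that, for Rules R1--R6 applied to the typed Lloyd-Topor translation, no strategy improves the worst case output size of~\cite{FPP03} by more than a bounded number of exponentials. On individual inputs a different strategy can improve it non-elementarily.

The classical lower bounds for WS1S concern the cost of deciding formulas and the size of automata~\cite{Mey75,Sto74,Rei02}. The counters of Section~\ref{sec:tight} come from that work. Those bounds do not imply ours, since the relations we use have terminating definite programs of linear size. The power of guessing sets under a first order universal quantifier, which we exploit in Section~\ref{sec:small}, was studied in another setting by Matz~\cite{Mat02}. What we add there is that unfolding and folding can derive such a program and that it terminates.

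The closest results on the limits of unfold/fold transformations that we know of are those of Zhu~\cite{Zhu94} and Amtoft~\cite{Amt93}, who bound the gain in running time which the transformations can achieve. Lemma~\ref{lem:trace} shares with their work the idea of interpreting derived clauses in terms of the original program. Our bound concerns size instead, and it arises from the elimination of negation. We know of no earlier non-elementary size bound which covers all derivable definite programs.

The fact about linear terms used in Lemma~\ref{lem:trace} is familiar from sharing analysis~\cite{Son86}. The chains of arguments in Theorem~\ref{thm:main} resemble those of size-change analysis~\cite{LJB01}. The gap between Theorem~\ref{thm:tight} and Corollary~\ref{cor:lemma} is analogous to the non-elementary speed-up of proofs by lemmas~\cite{Sta79}.

Our lower bound does not cover synthesis methods which introduce new recursive predicates by other means, such as the first order compiler of Sato and Tamaki~\cite{SaT89}. It also does not cover the folding of several clauses at once, which is allowed in~\cite{FPP04}. Such folding introduces disjunctions, and a disjunction of boxes need not be a box. We leave open whether the bound survives that rule, and whether the double exponential in Theorem~\ref{thm:main} can be lowered.

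\end{document}
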